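# The Price of Dwell Time in Any-Time Control of Unknown Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning controllers for linear quadratic (LQ) systems hold each feedback gain for a dwell time, so that switching does not excite the state. We determine what this costs in any-time regret. Suppose that a gain installed at time $t$ must be kept until time $\Phi(t)$, which allows $N_\Phi(t)$ updates by time $t$. Whether a function $f$ can bound the regret at all times depends on the ratio of $f(t)f(\Phi(t))$ to $m\lambda\,\Phi(t)\log N_\Phi(t)$. Here $m$ is the number of inputs and $\lambda$ is an explicit system constant. When $\Phi(t)/t\to\infty$, the critical ratio is exactly $2$. For algorithms that plan each epoch in advance it is exactly $8$, and this also holds for geometric dwell times: epochs growing by a factor $q$ multiply the optimal regret by $q^{1/4}$. No update rule brings that factor below $\cosh(\frac14\log q)$. Average dwell time behaves differently. For each regular $f$ above the optimal regret, we find the least possible number of updates to first order, and a hysteresis rule attains it. In particular, $\log t/(2\log\log\log t)$ updates are necessary for regret of optimal order, and they suffice to approach the optimal constant. The lower bounds hold almost surely at almost every system.

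## 1. Introduction

In the linear quadratic regulator (LQR) problem, the state and the stage cost are
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. If $\Theta_*=[A_*\ B_*]$ is known, the average cost is minimized by $u_t=K_*x_t$, where $K_*$ comes from the solution $P_*$ of the discrete algebraic Riccati equation (DARE). Let $x_t^*$ and $c_t^*$ be the state and cost of this controller under the same noise and initial state. The regret of a learner is
$$\mathcal R(t)=\sum_{s<t}(c_s-c_s^*). \tag{2}$$
An *any-time* guarantee bounds $\mathcal R(t)$ for all $t$ at once.

A learner must change its gain, and switching between stabilizing gains can amplify the state. Abbaszadeh Chekan and Langbort (2024) study two remedies: keeping successive policies close (strong sequential stability), and delaying updates (dwell time). Their best combination makes $O((n+m)\log t)$ updates and has an any-time regret bound of order $(n^2(n+m)^3\|P_*\|^{12}\,t\log^4(t/\delta))^{1/2}$. Both remedies enlarge their bound, which leads them to describe a trade-off between safe switching and regret. Upper bounds cannot show whether such a trade-off is inherent. This paper determines which part of it is.

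### 1.1 Contributions and Informal Statements of Results

#### 1.1.1 Contributions

(i) We prove lower bounds on regret under a minimum dwell time. They cover all data-dependent update rules and all adaptive symmetric input perturbations. (ii) We give algorithms that match the constant in these bounds for long dwell times, and within the class of scheduled algorithms for geometric dwell times. (iii) We determine the least number of updates compatible with a given regret bound.

#### 1.1.2 Informal statements of the main results

The system enters through a single number. With $L=A_*+B_*K_*$ and $\Sigma=L\Sigma L^\top+I$, let
$$\lambda=\|P_*L\Sigma L^\top P_*\| . \tag{3}$$
If $Q\succeq\alpha_0I$, then $\alpha_0\operatorname{tr}\Sigma\le\operatorname{tr}P_*$, so $\lambda\le n\|P_*\|^3/\alpha_0$.

**(1) Minimum dwell time has a price.** A gain frozen on $[t,\Phi(t))$ can only be as accurate as the regret paid before $t$ allows. This forces, asymptotically,
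$$f(t)\,f(\Phi(t))\ \ge\ 2m\lambda\big(\sqrt t+\sqrt{\Phi(t)}\big)^2\log N_\Phi(t)$$
for any regular any-time regret bound $f$. The inequality is sharp when $\Phi(t)/t\to\infty$.

**(2) Planning exploration in advance has a further price.** For scheduled algorithms, the exact threshold is $8m\lambda\,\Phi(t)\log N_\Phi(t)$. With long dwell times their regret is therefore twice the optimum. The table lists the critical regret for update times $\tau_j$, with $\varphi(t)=\sqrt{2m\lambda\,t\log\log t}$.

| Constraint | All algorithms | Scheduled algorithms |
|---|---|---|
| $\tau_{j+1}\ge q\tau_j$, $q>1$ | between $(q^{1/4}+q^{-1/4})\varphi$ and $2q^{1/4}\varphi$ | $2q^{1/4}\varphi$ |
| $\tau_{j+1}\ge\tau_j(\log\tau_j)^p$, $p>0$ | $(\log t)^{p/4}\varphi$ | twice as much |
| $\tau_{j+1}\ge\tau_j^{\,p}$, $p>1$ | $t^{p/(p+1)}\sqrt{2m\lambda\log\log\log t}$ | twice as much |

**(3) Average dwell time is free, up to a sharp limit.** Without any constraint the critical regret is $2\varphi$. Regret $(2+\varepsilon)\varphi$ is attainable with $(1+o(1))\log t/(2\log\log\log t)$ updates, and regret $O(\varphi)$ requires that many. For regret $\sqrt t\log^bt$ the least number is $\log t/(4b\log\log t)$. For regret $t^a$ with $1/2<a<1$ it is $\log\log t/\log\frac a{1-a}$.

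### 1.2 Related Works

Determinant-triggered updates in LQ control go back to Abbasi-Yadkori and Szepesvári (2011), and Cohen et al. (2019) combined them with strong sequential stability. Simchowitz and Foster (2020) and Ziemann and Sandberg (2022) proved $\sqrt T$ lower bounds on expected regret at a fixed horizon. We use the same hard directions, namely parameter changes that preserve the optimal closed loop (Polderman, 1986). Faradonbeh et al. (2020) use the regret (2), relate it to squared input errors, and bound it almost surely for geometric epochs. They remark that the epoch ratio does not affect their rate. Wang and Janson (2021) derive exact asymptotics for a particular certainty-equivalent algorithm, and Lu and Mo (2023) prove an almost sure $\tilde O(\sqrt t)$ bound. Our fallback to a known stabilizer comes from these last two works. Gradina (2026) finds sharp fixed-horizon constants in a scalar model without state.

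Dwell time, hysteresis and average dwell time are classical in switched control (Morse, 1996; Morse et al., 1992; Hespanha and Morse, 1999). Abbaszadeh Chekan et al. (2026) learn dwell times between plant modes, and Nakamura et al. (2026) use a dwell-time filter for known systems. The balance between the length of a batch and the information gathered before it is familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019) and doubling tricks (Besson and Kaufmann, 2018). We know of no published sharp threshold, or almost sure lower bound, for regret under a dwell-time constraint.

Section 2 states the problem. Sections 3–5 each present an algorithm and its lower bound, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Statement and Preliminaries

**Notation.** $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Asymptotic symbols are pathwise, so their constants may depend on the system and the sample path. $\tilde O$ also hides powers of the logarithm of time. Positive constants $c,C$ may change from line to line. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

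### 2.1 Problem Statement

**Assumption 1.** The $\omega_t$ are i.i.d. $\mathcal N(0,I)$, the state $x_0$ is fixed, $Q,R\succ0$ are known, and $\Theta_*$ lies in the open set $\mathcal S$ of stabilizable pairs. Our algorithms are given a stabilizing gain $K_{\rm s}$.

Noise covariance $\sigma^2I$ multiplies $\lambda$ by $\sigma^4$.

**Definition 1 (algorithm).** Let $\mathcal F_t$ contain $x_0,\dots,x_t$, the past inputs, and the internal randomness drawn so far. An algorithm is a rule, not depending on $\Theta_*$, that plays
$$u_t=K_tx_t+\eta_t .$$
The gain $K_t$ is $\mathcal F_t$-measurable and is constant on each interval $[\tau_j,\tau_{j+1})$. The *updates* $0=\tau_0<\tau_1<\cdots$ are stopping times, possibly finitely many. Given $\mathcal F_t$, the law of $\eta_t$ is symmetric about zero. We write $U(t)$ for the number of updates by time $t$.

This class contains the algorithms of Abbaszadeh Chekan and Langbort (2024). Symmetry prevents further feedback from being hidden in $\eta_t$.

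**Definition 2 (dwell time).** A dwell-time function is a nondecreasing $\Phi:\mathbb N\to\mathbb N$ with $\Phi(t)>t$ and $\Phi(t)/t\to q\in(1,\infty]$. A run *obeys* $\Phi$ if $\tau_{j+1}\ge\Phi(\tau_j)$ for all but finitely many $j$. The grid of $\Phi$ is $t_0=0$, $t_1=1$, $t_{k+1}=\Phi(t_k)$, and $N_\Phi(t)=\#\{k\ge1:t_k\le t\}$.

An algorithm may announce at time $\tau_j$ the values of $\tau_{j+1}$ and $\sum_{\tau_j\le t<\tau_{j+1}}\eta_t\eta_t^\top$. A run is *scheduled* if all but finitely many of these announcements are made and are correct.

Gaussian perturbations with covariances chosen at $\tau_j$ can be announced: draw them at $\tau_j$, and flip each sign at random when it is used.

**Definition 3 (envelope).** An envelope is a concave increasing $f$ with $f(0)=0$ such that, for large $t$, the ratio $f(t)/\sqrt t$ increases to infinity and $f(t)/t^\alpha$ is nonincreasing for some $\alpha<1$. A run *attains* $f$ if $\limsup_t\mathcal R(t)/f(t)\le1$.

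Our upper bounds give $\limsup\mathcal R/f<1$ almost surely. Hence for every $\delta$ there is a $C_\delta$ such that, with probability $1-\delta$, we have $\mathcal R(t)\le f(t)+C_\delta$ for all $t$. Our lower bounds exclude such a guarantee for every $\delta<1$.

Abbaszadeh Chekan and Langbort compare with $t\operatorname{tr}P_*$ instead of $\sum c_s^*$. The difference does not depend on the algorithm and is $O(\sqrt{t\log\log t})$ by the law of the iterated logarithm. For envelopes of larger order, our results therefore hold under either definition.

The central quantity is
$$\chi(t)=\frac{f(t)\,f(\Phi(t))}{m\,\Phi(t)\log N_\Phi(t)}. \tag{4}$$

### 2.2 Preliminaries

Let $\Psi=R+B_*^\top P_*B_*$ and $H=P_*L\Sigma^{1/2}$, so that $\lambda=\|H\|^2$. These matrices and $K_*$ are smooth functions on $\mathcal S$, written $K(\Theta)$, $\Psi(\Theta)$ and so on. For a gain $F$ put $|F|_\Theta=\|\Psi(\Theta)^{1/2}F\,\Sigma(\Theta)^{1/2}\|_F$, and write $|F|=|F|_{\Theta_*}$.

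**Control design.** Let $\mathrm{CE}_t(\Theta)=(K(\Theta),\Psi(\Theta))$ if $\Theta\in\mathcal S$ and both matrices have norm at most $\log(t+2)$. Otherwise let $\mathrm{CE}_t(\Theta)=(K_{\rm s},R)$.

**Block routine.** On a time interval of length $l$, the routine $\mathrm{Block}(F,\hat\Psi,g)$ plays
$$u_t=K_tx_t+(g/l)^{1/2}\hat\Psi^{-1/2}\nu_t,\qquad \nu_t\ \text{i.i.d.}\ \mathcal N(0,I_m).$$
It uses $K_t=F$ until the first time that $\|x_t\|>\log(t+2)$. From that time to the end of the interval it *falls back* to $K_{\rm s}$. It returns the minimum-norm least-squares estimate of $\Theta_*$ from the longer of these two pieces.

## 3. Scheduled Extrapolated Certainty Equivalence (SECE) Algorithm

SECE spends half of the envelope on exploration. Put $l_k=t_{k+1}-t_k$, $\bar g_k=f(t_k)/(2m)$ and $g_k=\bar g_{k+1}-\bar g_k$.

> **Algorithm 1: SECE.** Inputs: $f,\Phi,K_{\rm s}$. Set $\bar\Theta_{-1}=\bar\Theta_0=0$. For $k=0,1,\dots$:
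>
> 1. Set $\tilde\Theta_k=\bar\Theta_k+(t_k/l_k)(\bar\Theta_k-\bar\Theta_{k-1})$ and $(F_k,\hat\Psi_k)=\mathrm{CE}_{t_k}(\tilde\Theta_k)$.
> 2. Run $\mathrm{Block}(F_k,\hat\Psi_k,g_k)$ on $[t_k,t_{k+1})$, obtaining $\hat\Theta_k$.
> 3. Set $\bar\Theta_{k+1}=\bar g_{k+1}^{-1}\sum_{i\le k}g_i\hat\Theta_i$.

Step 1 overshoots the current estimate $\bar\Theta_k$. The overshoot makes $\bar\Theta_k$ equal to the time average of all models used up to $t_{k+1}$.

### 3.1 Stability Analysis of SECE Algorithm

**Proposition 1.** Under the hypothesis of Theorem 2(a), almost surely SECE falls back finitely often, $K_t\to K_*$, and $\|x_t-x_t^*\|=O(t^{-c})$ for some $c>0$. The same holds for the algorithms of Theorems 3(a) and 4(a).

Since $\|P_*^{1/2}LP_*^{-1/2}\|<1$, one change of coordinates makes all late closed-loop matrices uniformly contractive. The gains are thus eventually strongly sequentially stable in the sense of Cohen et al. (2019).

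### 3.2 Regret Bound Analysis of SECE Algorithm

**Theorem 2 (scheduled algorithms).** Let $f$ be an envelope and $\Phi$ a dwell-time function.

(a) If $\liminf\chi(t)>8\lambda$, then almost surely the run of SECE is scheduled, obeys $\Phi$, and has $\limsup\mathcal R/f<1$.

(b) Fix any algorithm. For Lebesgue-almost every $\Theta_*\in\mathcal S$ with $\limsup\chi(t)<8\lambda$, the probability that the run is scheduled, obeys $\Phi$ and attains $f$ is zero.

A null set must be excluded, since an algorithm may always play the optimal gain of one fixed system. Prior information that holds on an open set, such as a stabilizer or a bound on $\|P_*\|$, does not help.

## 4. Budgeted Certainty Equivalence (BUCE) Algorithm: Giving Up the Schedule

A scheduled algorithm must always reserve part of its budget in case the frozen gain is poor. BUCE instead measures the error of that gain during the epoch, and spends what remains on exploration. After a poor gain it explores less, which endangers the next gain. The analysis shows that the noise in neighboring epochs is eventually never large enough to exploit this.

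> **Algorithm 2: BUCE.** Inputs: $f,\Phi,K_{\rm s}$ and $\varepsilon\in(0,1/5)$. Set $\hat\Theta_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Set $(F_k,\hat\Psi_k)=\mathrm{CE}_{t_k}(\hat\Theta_{k-1})$.
> 2. Run $\mathrm{Block}(F_k,\hat\Psi_k,\varepsilon f(t_{k+1})/m)$ on the first half of $[t_k,t_{k+1})$, obtaining $\Theta_k'$.
> 3. Set $\hat\pi_k=l_k|F_k-K(\Theta_k')|^2_{\Theta_k'}/f(t_{k+1})$, or $\hat\pi_k=1$ if $\Theta_k'\notin\mathcal S$. Set $a_{k+1}=\max\{\varepsilon,1-3\varepsilon-\hat\pi_k\}$.
> 4. Run $\mathrm{Block}(F_k,\hat\Psi_k,a_{k+1}f(t_{k+1})/m)$ on the second half, obtaining $\hat\Theta_k$.

**Theorem 3 (all algorithms).** Let $f$ be an envelope and $\Phi$ a dwell-time function.

(a) If $q=\infty$ and $\liminf\chi(t)>2\lambda/(1-5\varepsilon)^2$, then almost surely BUCE obeys $\Phi$ and has $\limsup\mathcal R/f<1$.

(b) Fix any algorithm and any $q\in(1,\infty]$. For almost every $\Theta_*\in\mathcal S$ with $\limsup\chi(t)<2\lambda(1+q^{-1/2})^2$, the probability that the run obeys $\Phi$ and attains $f$ is zero.

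The table in Section 1.1 follows by substitution. In its first two rows $\log N_\Phi\sim\log\log t$, and in the third $\log N_\Phi\sim\log\log\log t$.

## 5. Hysteresis Certainty Equivalence (HYCE) Algorithm: Average Dwell Time

We now constrain only the number of updates. For large $t$, let $\Phi_f(t)$ be the solution $T$ of
$$f(t)f(T)=T .$$
Let $N_f(t)$ count the iterates of $\Phi_f$, from a fixed large starting point, that do not exceed $t$. Put
$$\psi(t)=\log\frac t{f(t)},\qquad d(t)=\log\frac{f(t)^2}t,\qquad \rho(t)=\exp\sqrt{\max\{d(t),0\}} .$$
Then $\psi(\Phi_f(t))=\psi(t)+d(t)=\log f(t)$.

> **Algorithm 3: HYCE.** Inputs: $f,K_{\rm s}$ and $q\in(1,\infty)$. Run SECE with $\Phi(t)=\lceil qt\rceil$, but treat the gain from Step 1 as a proposal $\tilde F_k$. For $k\ge1$, set $F_k=\tilde F_k$ if $\|\tilde F_k-F_{k-1}\|^2>f(t_k)/(t_k\rho(t_k))$, and keep $F_k=F_{k-1}$ otherwise. The updates are the times at which the gain changes.

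**Theorem 4 (number of updates).** Let $f$ be an envelope.

(a) If $\liminf f(t)^2/(t\log\log t)>8m\lambda\sqrt q$, then almost surely HYCE has $\limsup\mathcal R/f<1$ and $\limsup U(t)/N_f(t)\le1$.

(b) Fix any algorithm. For almost every $\Theta_*\in\mathcal S$, almost surely, $\limsup\mathcal R/f<\infty$ implies $\liminf U(t)/N_f(t)\ge1$.

(c) Fix any algorithm. For almost every $\Theta_*\in\mathcal S$ with $\limsup f(t)^2/(t\log\log t)<8m\lambda$, the probability of attaining $f$ is zero.

Since $q$ may be close to $1$, part (c) shows that the condition in (a) is essentially necessary, however many updates are made. The counts in Section 1.1 follow from the recursion $\psi\mapsto\psi+d$. For example, if $f$ is a multiple of $\sqrt{t\log\log t}$, then $\psi\sim\frac12\log t$ and $d\sim\log\log\log t$.

## 6. Discussion and Conclusion

The safeguards against switching have different costs. Eventual strong sequential stability comes at no first-order cost, and the state approaches the optimal trajectory. An average dwell time is also free, down to $N_f(t)$ updates. A minimum dwell time proportional to elapsed time always costs a factor greater than one. The reason is that any-time regret is driven by rare large estimation errors, which hysteresis can correct promptly and a minimum dwell time cannot.

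Two limitations remain. For finite $q$ and unscheduled algorithms, we determine the optimal regret only within a factor $2/(1+q^{-1/2})<2$. Our guarantees are also asymptotic: unlike the bounds of Abbaszadeh Chekan and Langbort, they do not quantify the initial transient.

## Appendix A. Helpful Lemmas

We use four standard facts. The first two are in Hall and Heyde (1980, Chapter 2).

- **(F1)** A martingale with predictable variation $v_t$ is almost surely $O(\sqrt{1+v_t}\,\log(2+v_t))$.
- **(F2)** If events $A_k\in\mathcal H_{k+1}$ satisfy $\sum_k\mathbb P(A_k\mid\mathcal H_k)=\infty$ on some event, then almost surely on that event infinitely many $A_k$ occur.
- **(F3)** Standard Gaussian vectors $\zeta_k$ of fixed dimension, however dependent across $k$, satisfy $\limsup\|\zeta_k\|^2/\log k\le2$ almost surely, by Borel–Cantelli.
- **(F4)** Almost surely $\|x_t^*\|^2=O(\log t)$ and $t^{-1}\sum_{s<t}x_s^*x_s^{*\top}\to\Sigma$.

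Note that $f(t)/t$ is nonincreasing. Along any sequence that grows at least geometrically, so do $f(t)$ and $t/f(t)$.

Put $v_t=u_t-K_*x_t$ and $D(t)=\sum_{s<t}v_s^\top\Psi v_s$. The difference $e_t=x_t-x_t^*$ satisfies $e_{t+1}=Le_t+B_*v_t$, so
$$\sum_{s\le t}\|e_s\|^2\le C\,D(t). \tag{5}$$

**Lemma 5.** Almost surely, for every $\kappa>0$, $\limsup\mathcal R/f\le\kappa$ if and only if $\limsup D/f\le\kappa$.

*Proof.* Let $z_t=(x_t,u_t)$. The DARE gives $c_t=x_t^\top P_*x_t-(\Theta_*z_t)^\top P_*\Theta_*z_t+v_t^\top\Psi v_t$. Summing for both trajectories,
$$\mathcal R(t)=D(t)+2\sum_{1\le s\le t}\omega_s^\top P_*e_s+x_t^{*\top}P_*x_t^*-x_t^\top P_*x_t .$$
As $e_s$ is determined before $\omega_s$, (5), (F1) and (F4) give
$$\mathcal R(t)=(1+o(1))D(t)-x_t^\top P_*x_t+O(\log t).$$
This proves the "if" part. Conversely, suppose $\limsup\mathcal R/f\le\kappa$. Then $\sum_{s<t}c_s=O(t)$, so for fixed $\varepsilon$ each interval $[t,(1+\varepsilon)t]$ contains an $s$ with $\|x_s\|=O(1)$. Hence $D(t)\le D(s)\le(\kappa+o(1))(1+\varepsilon)f(t)$. ∎

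The next computation is known; see Simchowitz and Foster (2020).

**Lemma 6.** The derivative of $K$ at $\Theta_*$ in the direction $\delta=[\delta_A\ \delta_B]$ is
$$K'[\delta]=-\Psi^{-1}\delta_B^\top P_*L+O(\|\delta_A+\delta_BK_*\|).$$

*Proof.* Let $\Delta=\delta_A+\delta_BK_*$. Differentiate $P=Q+K^\top RK+L^\top PL$. The terms in $K'$ cancel because $RK+B^\top PL=0$. This leaves $P'=L^\top P'L+\Delta^\top PL+L^\top P\Delta$, so $P'=O(\|\Delta\|)$. Differentiating $RK+B^\top PL=0$ gives $\Psi K'+\delta_B^\top PL+B^\top P'L+B^\top P\Delta=0$. ∎

**Lemma 7.** For every $J\ge2$ there is an $\varepsilon>0$ such that the following holds for all large $s_0<\dots<s_J$.

- If $\psi(s_{i+1})-\psi(s_i)\ge(1-\varepsilon)d(s_i)$ for all $i$, then $N_f(s_J)-N_f(s_0)\ge J-1$.
- If $\psi(s_{i+1})-\psi(s_i)\le(1+\varepsilon)d(s_i)$ for all $i$, then $N_f(s_J)-N_f(s_0)\le J+1$.

*Proof.* As a function of $\log t$, $\log f$ has slope in $[1/2,\alpha]$. So $d$ is a nondecreasing Lipschitz function of $\psi$. Consider the increasing maps $M(\psi)=\psi+d$ and $M_\pm(\psi)=\psi+(1\pm\varepsilon)d$, started at $\psi(s_0)$. During $J$ steps of any of them, $d\le C_Jd(s_0)$. By the Lipschitz property, $|M_\pm^J-M^J|\le\varepsilon C_J'd(s_0)$, which is at most $d(s_0)$ for small $\varepsilon$. Consecutive iterates of $M$ differ by at least $d(s_0)$. Thus $M_-^J\ge M^{J-1}$ and $M_+^J\le M^{J+1}$. Each application of $M$ raises $N_f$ by one. ∎

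## Appendix B. Stability Analysis of the Block Routine

**Lemma 8.** Run $\mathrm{Block}(F_i,\hat\Psi_i,g_i)$ on consecutive deterministic intervals $[b_i,b_{i+1})$ of lengths $l_i$, with outputs $\hat\Theta_i$. Suppose that $g_i$ is known at time $b_i$, and that $F_i$ and $\hat\Psi_i$ come from maps $\mathrm{CE}_t$ with $t\le b_i$. Suppose also that, for large $i$,
$$l_i\ge c\,b_{i+1},\qquad b_{i+1}\le b_i^C,\qquad cf(b_{i+1})\le g_i\le f(b_{i+1}).$$
Then almost surely:

(a) $\hat\Theta_i-\Theta_*=\tilde O(g_i^{-1/2})$.

If moreover $F_i-K_*$ and $\hat\Psi_i-\Psi$ are $O(b_i^{-c})$, then:

(b) There are finitely many fallbacks, and $x_t-x_t^*=O(t^{-c'})$ for some $c'>0$.

(c) There are i.i.d. standard Gaussian $n\times m$ matrices $\xi_i$ with
$$\Psi^{1/2}K'[\hat\Theta_i-\Theta_*]\,\Sigma^{1/2}=-g_i^{-1/2}\big(\xi_i^\top H+o(1)\big).$$

(d) $\limsup_tD(t)/f(t)\le\limsup_i\Delta_i/f(b_{i+1})$, where $\Delta_i=\sum_{j\le i}(mg_j+l_j|F_j-K_*|^2)$.

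*Proof.* (a) At each step, either $K_t=K_{\rm s}$ or both $\|K_t\|$ and $\|x_t\|$ are at most $\log(t+2)$. Also $\hat\Psi_i\succeq R$. The state is thus the response of $A_*+B_*K_{\rm s}$ to a disturbance of size $O(\log^2t)$, so $x_t$ and $u_t$ are $\tilde O(1)$. By (F1), the sums up to time $t$ of
$$\omega_{s+1}z_s^\top,\quad\omega_{s+1}\nu_s^\top,\quad\nu_sx_s^\top,\quad\nu_s\nu_s^\top-I,\quad\omega_s\omega_s^\top-I \tag{6}$$
are $\tilde O(\sqrt t)$. By subtraction, the same holds over every subinterval of $[0,t]$.

Let $T=b_{i+1}$ and $\Gamma=(g_i/l_i)\hat\Psi_i^{-1}$. The piece used for estimation has length $l\ge l_i/2$ and a constant gain $F$. On it,
$$x_{t+1}=(A_*+B_*F)x_t+B_*\Gamma^{1/2}\nu_t+\omega_{t+1}.$$
Expanding $x_t=\Theta_*z_{t-1}+\omega_t$ and using (6) gives $S:=\sum x_tx_t^\top\succeq(l/2)I$ for large $i$. The Gram matrix of $(x_t,\nu_t)$, divided by $l$, is $\operatorname{diag}(S/l,I)+\tilde O(T^{-1/2})$. Hence $\delta=\hat\Theta_i-\Theta_*$ satisfies
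$$\delta_A+\delta_BF=\tilde O(T^{-1/2}),\qquad\delta_B\Gamma^{1/2}=l^{-1}\sum\omega_{t+1}\nu_t^\top+\tilde O(T^{-1}). \tag{7}$$
This proves (a).

(b) Eventually the closed-loop matrix is either $A_*+B_*K_{\rm s}$ or close to $L$. It changes at most twice per block, and $l_i\to\infty$. Its products over $[s,t]$ are therefore $O(e^{-c(t-s)})$. So $\|x_t\|=O(\sqrt{\log t})$, and fallbacks stop. Then $v_t$, and with it $e_t$, is $O(t^{-c'})$.

(c) Put $\xi_i=(\sum\omega_{t+1}\omega_{t+1}^\top)^{-1/2}\sum\omega_{t+1}\nu_t^\top$, summing over the block. Given the whole sequence $\omega$, these matrices are i.i.d. standard Gaussian. For the finitely many blocks shorter than $n$, use auxiliary Gaussians. By (6), (7) and (b),
$$\delta_B=g_i^{-1/2}(\xi_i\Psi^{1/2}+o(1)),\qquad\delta_A+\delta_BK_*=o(g_i^{-1/2}).$$
Now apply Lemma 6.

(d) Assume that the right side is finite. Then $|F_i-K_*|^2$ and $\|\Gamma\|$ are $O(f(T)/T)$. For $b_i\le t\le T$, expand $v_s=(F_i-K_*)x_s+\Gamma^{1/2}\nu_s$ and use (b), (F4) and (6):
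$$D(t)-D(b_i)=(t-b_i)\big(mg_i/l_i+|F_i-K_*|^2\big)+o\big(tf(T)/T\big).$$
The error is $o(f(t))$, and the errors of earlier blocks sum to $o(f(b_i))$. So, up to $o(f)$, $D$ is the linear interpolation of the points $(b_{i+1},\Delta_i)$. Concavity of $f$ finishes the proof. ∎

## Appendix C. Regret Bound Analysis of the Algorithms

In each case there is a $\chi_0>0$, above the stated threshold, with $\chi(t_k)\ge\chi_0$ for large $k$. That is,
$$\frac{m\,t_{k+1}}{f(t_k)}\le\frac{f(t_{k+1})}{\chi_0\log k}. \tag{8}$$
Since $f=O(t^\alpha)$, this gives $t_{k+1}\le t_k^C$, so Lemma 8(a) applies. We check the extra hypothesis of that lemma for each algorithm below. Lemma 8(b) then yields Proposition 1. It also shows that the late updates of SECE and BUCE are the grid times, so both obey $\Phi$ and SECE is scheduled. By Lemma 5, it remains to bound $D$.

### C.1 Proof of Theorem 2(a)

Let $\epsilon_k=\bar g_k^{-1/2}+(t_k/l_k)\bar g_{k-1}^{-1/2}$. As $t_k/l_k$ is bounded, (8) gives $l_k\epsilon_k^2=O(f(t_{k+1}))$. In particular $\epsilon_k=O(t_k^{-c})$. Since $\sum_{i<k}g_i^{1/2}=O(\bar g_k^{1/2})$, Lemma 8(a) gives $\tilde\Theta_k-\Theta_*=\tilde O(\epsilon_k)$. So all of Lemma 8 applies.

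Put $\bar Y_0=\tilde Y_0=0$ and
$$\bar Y_k=\bar g_k^{-1}\sum_{i<k}g_i^{1/2}\xi_i,\qquad\tilde Y_k=(t_{k+1}\bar Y_k-t_k\bar Y_{k-1})/l_k .$$
Taylor's theorem and Lemma 8(c) give
$$\Psi^{1/2}(F_k-K_*)\Sigma^{1/2}=-\tilde Y_k^\top H+o(\epsilon_k). \tag{9}$$
The remainders satisfy $\sum_{i\le k}l_i\,o(\epsilon_i^2)=o(f(t_{k+1}))$. For the main term, expanding the squares and telescoping gives
$$\sum_{i\le k}l_i\|\tilde Y_i\|_F^2=t_{k+1}\|\bar Y_k\|_F^2+\sum_{i=1}^k\frac{t_it_{i+1}}{l_i}\|\bar Y_i-\bar Y_{i-1}\|_F^2. \tag{10}$$

Corresponding entries of $\bar Y_i$ and $\bar Y_j$ have covariance $1/\bar g_{\max(i,j)}$. So $\bar Y_k$ and the increments with $2\le i\le k$ are independent, with entry variances $1/\bar g_k$ and $1/\bar g_{i-1}-1/\bar g_i$. Concavity gives $\bar g_{i-1}/\bar g_i\ge t_{i-1}/t_i$, and therefore
$$\frac{t_it_{i+1}}{l_i}\Big(\frac1{\bar g_{i-1}}-\frac1{\bar g_i}\Big)\le\frac{t_i}{\bar g_{i-1}}\cdot\frac{1-t_{i-1}/t_i}{1-t_i/t_{i+1}}=(1+o(1))\frac{t_i}{\bar g_{i-1}} .$$
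By (8), the quantity (10) is thus at most
$$O(1)+\sum_{i=3}^{k+1}\frac{(2+o(1))f(t_i)}{\chi_0\log i}\|\zeta_i\|_F^2 .$$
Here $\zeta_3,\dots,\zeta_k$ are the standardized increments, and $\zeta_{k+1}$ stands for $\bar g_k^{1/2}\bar Y_k$.

Fix $J$. Applying (F3) to the last $J$ of these matrices jointly, their terms sum to at most $(4/\chi_0+o(1))f(t_{k+1})$. Applying (F3) to each of the others, their terms sum to $O(e^{-cJ}f(t_{k+1}))$. Let $J\to\infty$ and use $\|\tilde Y^\top H\|_F^2\le\lambda\|\tilde Y\|_F^2$. Since $\sum_{i\le k}mg_i=f(t_{k+1})/2$, Lemma 8(d) gives
$$\limsup D/f\le\tfrac12+4\lambda/\chi_0<1 .\qquad∎$$

### C.2 Proof of Theorem 3(a)

The blocks are the half-epochs. Lemma 8(a) verifies the extra hypothesis directly. Let $\pi_k=l_k|F_k-K_*|^2/f(t_{k+1})$, and let $\xi_k$ belong to the block that produced $F_k$. By Lemma 8(c) and (8),
$$\pi_k\le\frac{y_k}{a_k},\qquad y_k=\frac{(\sqrt\lambda\|\xi_k\|_F+o(1))^2}{\chi_0\log k}.$$
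In particular $\pi_k=O(1)$. In the same way,
$$\frac{l_k|K(\Theta_k')-K_*|^2}{f(t_{k+1})}=O\Big(\frac{t_{k+1}\log k}{f(t_{k+1})^2}\Big)=O\Big(\frac{f(t_k)}{f(t_{k+1})}\Big),$$
which tends to zero because $q=\infty$. So $\hat\pi_k=\pi_k+o(1)$, and $a_{k+1}\ge1-4\varepsilon-\pi_k$ for large $k$.

Let $b=1-5\varepsilon$ and $J=\lceil\varepsilon^{-2}\rceil$. As $2\lambda/\chi_0<b^2$, (F3) gives $\sum_{i=k-J}^ky_i<b^2$ for large $k$. Some $i\in[k-J,k-1]$ then has $y_i\le\varepsilon^2$. For this $i$ we have $\pi_i\le\varepsilon$ and $a_{i+1}\ge b$.

Put $S_j=\sum_{i<h<j}y_h$. We claim that $a_j\ge(b^2-S_j)/b$ for $i<j\le k$. This holds at $j=i+1$. If it holds at $j$, then $\pi_j\le by_j/(b^2-S_j)\le b$, and
$$a_{j+1}\ge b-\pi_j\ge b\,\frac{b^2-S_{j+1}}{b^2-S_j}\ge\frac{b^2-S_{j+1}}b .$$

Thus $\pi_k\le b$ for all large $k$, and so $a_{k+1}=1-3\varepsilon-\hat\pi_k$. Epoch $k$ contributes
$$(\varepsilon+a_{k+1}+\pi_k)f(t_{k+1})=(1-2\varepsilon+o(1))f(t_{k+1})$$
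to the sum in Lemma 8(d). Its first half contributes at most $(1-3\varepsilon+o(1))f(t_{k+1})/2$, while $f$ at the midpoint is at least $f(t_{k+1})/2$. Earlier epochs contribute $o(f(t_{k+1}))$. Hence $\limsup D/f\le1-2\varepsilon$. ∎

### C.3 Proof of Theorem 4(a)

Since $f(qt)\ge\sqrt qf(t)$ for large $t$, the hypothesis gives $\liminf\chi>8\lambda$. By construction, $l_k\|F_k-\tilde F_k\|^2=o(f(t_{k+1}))$. So Lemma 8 applies, (9) holds for $\tilde F_k$, and the regret bound of C.1 is unchanged.

Call $k$ *bad* if $f(t_k)\|\tilde Y_k\|_F^2>\rho(t_k)$, and *good* otherwise. As $q$ is finite, $\epsilon_k^2=O(1/f(t_k))$. So $k$ is bad with probability at most $Ce^{-c\rho(t_k)}$. At good $k$, (9) gives $\|\tilde F_k-K_*\|^2=O(\rho(t_k)/f(t_k))$.

Let $\sigma_i$ be the iterates of $\Phi_f$. The interval $[\sigma_i,\sigma_{i+1})$ contains $O(d(\sigma_i))$ grid times. Its number $n_i$ of bad ones therefore has mean $O(e^{-2d(\sigma_i)})$. By hypothesis $e^{d(\sigma_i)}\ge c\log\log\sigma_i\ge c\log i$. Hence $\sum_in_i/i<\infty$ almost surely. By Kronecker's lemma, there are $o(N_f(t))$ bad grid times before $t$.

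Now let $t<t'$ be consecutive late updates, both good. The hysteresis rule gives
$$\frac{f(t')}{t'\rho(t')}\le C\frac{\rho(t')}{f(t)},\qquad\text{that is,}\qquad\psi(t')\ge\psi(t)+d(t)-2\sqrt{d(t')}-C .$$
If $t'\le\Phi_f(t)$, then $d(t')=O(d(t))$. So in every case $\psi(t')-\psi(t)\ge(1-o(1))d(t)$.

Split the gaps between updates into consecutive groups of $J$. All but $o(N_f(t))$ groups involve only good updates. By Lemma 7, each of these raises $N_f$ by at least $J-1$. Therefore $\limsup U/N_f\le J/(J-1)$ for every $J$. ∎

## Appendix D. Lower Bound Analysis

Fix an algorithm. We use a Bayesian embedding, as in Kumar (1990): draw $\Theta_*$ as a standard Gaussian matrix, and let $\mu$ be the joint law of $\Theta_*$ and the run. By Fubini's theorem, a $\mu$-null event has probability zero at Lebesgue-almost every $\Theta_*$. In this appendix, "almost surely" refers to $\mu$.

Write the block factorization
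$$V_t=I+\sum_{s<t}z_sz_s^\top=C_tC_t^\top,\qquad C_t=\begin{pmatrix}X_t^{1/2}&0\\ \bar K_tX_t^{1/2}&G_t^{1/2}\end{pmatrix}.$$
Thus $X_t=I+\sum_{s<t}x_sx_s^\top$, the matrix $\bar K_t$ is the regression of inputs on states, and $G_t$ is the Schur complement.

Let $\hat\Theta_t$ now denote the posterior mean, and put $\delta=\Theta_*-\hat\Theta_t$. By Gaussian conjugacy,
$$Z_t=\delta\,C_t=\big[(\delta_A+\delta_B\bar K_t)X_t^{1/2}\ \ \ \delta_BG_t^{1/2}\big] \tag{11}$$
is standard Gaussian and independent of $\mathcal F_t$. The same holds at bounded stopping times.

Put $E_t=\operatorname{tr}(\Psi G_t)$ and $r_t=\sqrt{f(t)/t}$. For a gain $F$, let
$$D_t(F)=\operatorname{tr}\big(\Psi[-F\ \ I]V_t[-F\ \ I]^\top\big)=E_t+\operatorname{tr}\big(\Psi(F-\bar K_t)X_t(F-\bar K_t)^\top\big).$$
Then $D_t(K_*)=D(t)+O(1)$.

We have $\lambda>0$ unless $A_*=0$, since $L=0$ forces $K_*=0$. By Lemma 5, it suffices to work on the event
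$$\mathcal G=\{\Theta_*\in\mathcal S,\ \lambda>0,\ D(t)=O(f(t))\}.$$
On $\mathcal G$, (5) and (F4) give $X_t/t\to\Sigma$ and $\|x_t\|^2=O(f(t))$. Therefore
$$E_t=O(f(t)),\qquad\bar K_t-K_*=O(r_t),\qquad D(t)=E_t+t|\bar K_t-K_*|^2+o(f(t)). \tag{12}$$

### D.1 Low regret forces information

**Lemma 9.** Almost surely on $\mathcal G$, $\|G_t^{-1}\|=O(r_t^2)$ and $\hat\Theta_t\to\Theta_*$.

*Proof.* Fix $\Theta_0\in\mathcal S$ with $L(\Theta_0)\ne0$. Choose unit vectors $e,e'$ with $e^\top P(\Theta_0)L(\Theta_0)e'>0$. By Lemma 6 and continuity, there are a ball $\mathcal B\subset\mathcal S$ around $\Theta_0$ and constants $c,r>0$ such that
$$h^\top\Psi(\Theta_0)\,K'(\Theta)\big[eh^\top[-F\ \ I]\big]\,e'\le-c \tag{13}$$
for all $\Theta\in\mathcal B$, all unit $h$, and all $F$ within $r$ of $K(\Theta_0)$. Shrink $\mathcal B$ so that $\|K(\Theta)-K(\Theta_0)\|\le r/2$ on it. By (12), $\mathcal G$ is covered by countably many events
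$$\mathcal G'=\{\Theta_*\in\mathcal B,\ \|\bar K_t-K_*\|\le Mr_t\text{ for all }t\ge1\}.$$

Let $t$ be large. If $\|\bar K_t-K(\Theta_0)\|>r$, then $\mu(\mathcal G'\mid\mathcal F_t)=0$. Otherwise let $h$ be a unit eigenvector for the least eigenvalue $\gamma$ of $G_t$. By (11), given $\mathcal F_t$,
$$\Theta_*=\Theta^\circ+s\,eh^\top[-\bar K_t\ \ I],$$
where $s\sim\mathcal N(0,1/\gamma)$ is independent of $\Theta^\circ$. By (13) and convexity of $\mathcal B$, the values of $s$ compatible with $\mathcal G'$ lie in an interval of length $O(r_t)$.

Hence $\mu(\mathcal G'\mid\mathcal F_t)\le Cr_t\sqrt\gamma$. The left side converges to $\mu(\mathcal G'\mid\mathcal F_\infty)$, which is almost surely positive on $\mathcal G'$. This proves the first claim. The second follows from (11), since $\|Z_t\|=O(\sqrt{\log t})$ by (F3). ∎

### D.2 Errors of gains chosen at stopping times

Call increasing bounded stopping times $T_k$ *separated* if $f(T_k)f(T_{k+1})/T_{k+1}\to0$ on every path. This implies $T_{k+1}/T_k\to\infty$.

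**Lemma 10.** Let $T_k$ be separated. Let the gains $F_k$ and the events $A_k$ be $\mathcal F_{T_k}$-measurable, and put $W_k=E_{T_k}|F_k-K_*|^2$. Almost surely on $\mathcal G$:

(a) If $A_k$ occurs for a set of $k$ of density one, then $\limsup_k\mathbf 1_{A_k}W_k/\log k\ge2m\lambda$.

(b) The upper density of $\{k:W_k\le\varepsilon\}$ tends to zero with $\varepsilon$.

*Proof.* A subscript $k$ will stand for $T_k$. The $Z_k$ are dependent, and we first couple them to an independent sequence. We use the identity behind posterior sampling: given the data, a posterior draw has the same law as the truth (Russo and Van Roy, 2014).

Let $\zeta_k$ be auxiliary i.i.d. standard Gaussian matrices, and let $\mathcal H_k=\mathcal F_{T_k}\vee\sigma(\zeta_i:i<k)$. Set
$$\Theta_k'=\hat\Theta_{k+1}+\zeta_kC_{k+1}^{-1},\qquad Z_k'=(\Theta_k'-\hat\Theta_k)C_k .$$
Given $\mathcal F_{T_{k+1}}\vee\mathcal H_k$, and hence given $\mathcal H_k$, the matrices $\Theta_k'$ and $\Theta_*$ have the same law. So $Z_k'$ is standard Gaussian and independent of $\mathcal H_k$. It is also $\mathcal H_{k+1}$-measurable, so the $Z_k'$ are i.i.d. Moreover,
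$$Z_k-Z_k'=(Z_{k+1}-\zeta_k)\,C_{k+1}^{-1}C_k .$$
The nonzero blocks of $C_{k+1}^{-1}C_k$ are
$$X_{k+1}^{-1/2}X_k^{1/2},\qquad G_{k+1}^{-1/2}(\bar K_k-\bar K_{k+1})X_k^{1/2},\qquad G_{k+1}^{-1/2}G_k^{1/2}.$$
On $\mathcal G$, the first has squared norm $O(T_k/T_{k+1})$. By (12) and Lemma 9, the other two have squared norm $O(f(T_k)f(T_{k+1})/T_{k+1})$. Thus
$$Z_k-Z_k'=o(Y_k),\qquad Y_k:=\|Z_k\|+\|Z_{k+1}\|+\|\zeta_k\| .$$
By (F3), $Y_k=O(\sqrt{\log k})$. For large $k$ we have $\|Z_k\|\le\|Z_k'\|+\frac12(\|Z_{k+1}\|+\|\zeta_k\|)$. Summing this inequality shows that $\sum_{i\le k}Y_i=O(k)$.

Next we linearize. Hats denote values at $\hat\Theta_k$, and $Z_k''$ denotes the last $m$ columns of $Z_k'$. By (11) and (12), both $\delta_A+\delta_BK_*$ and $\|\delta\|^2$ are $o(Y_k\|G_k^{-1/2}\|)$. Lemma 6 then gives
$$\hat\Psi^{1/2}(F_k-K_*)\hat\Sigma^{1/2}=\hat\Psi^{1/2}(F_k-\hat K)\hat\Sigma^{1/2}+\hat\Psi^{-1/2}G_k^{-1/2}Z_k''^\top\hat H+o\big(Y_k\|G_k^{-1/2}\|\big).$$

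Multiply on the left by a top left singular vector of $\hat\Psi^{-1/2}G_k^{-1/2}$, and on the right by a top right singular vector of $\hat H$. The right side becomes $s_k(\beta_k+w_k+o(Y_k))$. Here $\beta_k$ is $\mathcal H_k$-measurable, while $w_k$ is $\mathcal N(0,1)$, independent of $\mathcal H_k$ and $\mathcal H_{k+1}$-measurable. The scale satisfies
$$s_k^2=\frac{\|\hat H\|^2}{\lambda_{\min}(\hat\Psi^{1/2}G_k\hat\Psi^{1/2})}\ge(1-o(1))\frac{m\lambda}{E_k}.$$
If $\hat\Theta_k\notin\mathcal S$ or $\hat H=0$, which happens finitely often on $\mathcal G$, take $\beta_k=0$ and let $w_k$ be an entry of $Z_k'$. We conclude that
$$\sqrt{W_k/(m\lambda)}\ge(1-o(1))|\beta_k+w_k|-o(Y_k). \tag{14}$$

For large $k$, given $\mathcal H_k$, the event $|\beta_k+w_k|^2\ge2(1-\varepsilon)\log k$ has probability at least $k^{-1+\varepsilon/2}$. These bounds have infinite sum over any set of density one, so (F2) and (14) give (a).

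The event $|\beta_k+w_k|\le\varepsilon$ has conditional probability at most $\varepsilon$. By (F1), it occurs with upper density at most $\varepsilon$. The term $o(Y_k)$ tends to zero in Cesàro mean, so (14) gives (b). ∎

### D.3 Regret while the gain is frozen

For $\tau<T$ define
$$K^+=\frac{\tau\bar K_\tau+(T-\tau)K_\tau}T,\qquad E^+=E_\tau+\sum_{\tau\le t<T}\eta_t^\top\Psi\eta_t+\frac{\tau(T-\tau)}T|K_\tau-\bar K_\tau|^2 .$$

**Lemma 11.** Fix $c>0$. Almost surely on $\mathcal G$, the following hold as $\tau\to\infty$, uniformly over $T\ge(1+c)\tau$ such that the gain is constant on $[\tau,T)$:
$$K_\tau-K_*=O(r_T),\qquad D(T)=E^++T|K^+-K_*|^2+o(f(T)),\qquad E_T\le E^++o(f(T)).$$

*Proof.* Sums run over $[\tau,T)$. We use the self-normalization argument of de la Peña et al. (2004). Let $h_t$ be an entry of $\eta_tx_t^\top/(1+\|K_\tau\|)$. By symmetry and $\cosh y\le e^{y^2/2}$, the process $\exp(\theta\sum h_t-\theta^2\sum h_t^2/2)$ is a supermartingale. Integrate over $\theta\sim\mathcal N(0,1)$ and apply Ville's inequality. With probability at least $1-\tau^{-2}$, for all $T$,
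$$\Big(\sum h_t\Big)^2\le\Big(1+\sum h_t^2\Big)\log\Big(\tau^4\Big(1+\sum h_t^2\Big)\Big).$$
By Borel–Cantelli, this holds for all large $\tau$.

Let $\Delta=\|K_\tau-K_*\|+r_T$. Since $\eta_t=v_t-(K_\tau-K_*)x_t$, we have $\sum\|\eta_t\|^2=O(T\Delta^2)$. Also $\|x_t\|^2=O(f(T))$, so $\sum h_t^2=O(T^2)$ and
$$\Big\|\sum\eta_tx_t^\top\Big\|=O\big(\Delta\sqrt{Tf(T)\log T}\big)=o(T\Delta).$$
Now
$$(K_\tau-K_*)\sum x_tx_t^\top=\sum v_tx_t^\top-\sum\eta_tx_t^\top .$$
Here $\sum x_tx_t^\top=(T-\tau)\Sigma+o(T)$, and $\sum v_tx_t^\top=O(Tr_T)$ by Cauchy–Schwarz. It follows that $\Delta=O(r_T)$ and $\sum\eta_tx_t^\top=o(Tr_T)$.

Consequently, for any $F=K_*+O(r_T)$,
$$\begin{aligned}D_T(F)&=E_\tau+\tau|F-\bar K_\tau|^2+(T-\tau)|F-K_\tau|^2+\sum\eta_t^\top\Psi\eta_t+o(f(T))\\&=E^++T|F-K^+|^2+o(f(T)).\end{aligned}$$
Take $F=K_*$ for the second claim. For the third, take $F=K^+$, which is $K_*+O(r_T)$ by (12), and use $E_T\le D_T(F)$. ∎

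**Lemma 12.** Let $s_k$ be deterministic and separated. Almost surely on $\mathcal G$, the interval $(s_k,s_{k+1}]$ contains an update for a set of $k$ of density one.

*Proof.* If the interval contains no update, Lemma 11 and (12) give
$$E_{s_k}|K_{s_k}-K_*|^2=O\big(f(s_k)f(s_{k+1})/s_{k+1}\big)=o(1).$$
Apply Lemma 10(b) with $F_k=K_{s_k}$. ∎

### D.4 Proof of Theorem 4(b) and (c)

(b) Start from a large $s_0$. Let $s_{k+1}$ be the least integer with $\psi(s_{k+1})\ge\psi(s_k)+d(s_k)+\sqrt{d(s_k)}$. Since $\psi+d=\log f$, this sequence is separated. Lemma 12 gives $U(s_k)\ge(1-o(1))k$, and Lemma 7 gives $N_f(s_{k+1})\le(1+o(1))k$. Both $U$ and $N_f$ are monotone, so the claim follows.

(c) Here $f=O(\sqrt{t\log\log t})$, so $s_k=\lceil\exp(k^{1+\varepsilon})\rceil$ is separated. Apply Lemma 10(a) with $F_k=\bar K_{s_k}$. By (12) and the arithmetic–geometric mean inequality, infinitely often
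$$D(s_k)\ge(1-o(1))\sqrt{8m\lambda\,s_k\log k}.$$
As $\log\log s_k\sim(1+\varepsilon)\log k$, a small rational $\varepsilon$ gives $\limsup D/f>1$. ∎

### D.5 Proofs of Theorems 3(b) and 2(b)

We may assume $\bar\chi:=\limsup\chi<\infty$. Fix rationals $\kappa,\varepsilon>0$. We work on the event that $\mathcal G$ holds, the run obeys $\Phi$, $\limsup D/f\le1$, and $(1+\varepsilon)\kappa<2m\lambda$. In each proof we derive a contradiction under one further condition on $(\kappa,\varepsilon)$. Every system in the theorem admits such a pair, and there are countably many pairs, so this suffices.

Let $s_k=t_{\lceil k^{1+\varepsilon}\rceil}$. Since $\bar\chi<\infty$, we have $f(t_i)\le C\,(t_{i+1}/f(t_{i+1}))\log i$. There are at least $k^\varepsilon-1$ grid steps from $s_k$ to $s_{k+1}$, and $t/f(t)$ grows geometrically along them. So $s_k$ is separated.

Fix $J\ge1$, and call $(s_{(J+1)k},\,s_{(J+1)k+J}]$ the $k$-th *window*. By Lemma 12, the windows that contain at least $J$ updates have density one. Stopping times chosen one from each window are separated. For $\tau$ in the $k$-th window,
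$$\ell(\tau):=\log N_\Phi(\tau)=(1+\varepsilon+o(1))\log k .$$

Suppose that a rule, using only $\mathcal F_\tau$, selects certain updates $\tau$ and assigns a gain $F$ to each. Suppose that among any $J$ consecutive late updates it selects at least one. Let $T_k$ be the first selected update in the $k$-th window, or the right endpoint if there is none. Lemma 10(a) shows that, for infinitely many selected updates,
$$E_\tau|F-K_*|^2\ge\kappa\,\ell(\tau). \tag{15}$$

Below, a hat means that $\Psi$ and $\Sigma$ are evaluated at $\hat\Theta_\tau$, with any convention if $\hat\Theta_\tau\notin\mathcal S$. By Lemma 9, this changes $E_\tau$ and $E^+$ by factors $1+o(1)$.

**Proof of Theorem 3(b).** Require $(1+\varepsilon)^2m\bar\chi<\kappa(1+q^{-1/2})^2$. Take $J=1$ and select every update $\tau$. Put $T=\Phi(\tau)$ and $\ell=\ell(\tau)$. By Cauchy–Schwarz and (4), for large $\tau$,
$$\Big(\hat E_\tau+\frac{\kappa\ell\tau}{\hat E_\tau}\Big)\Big(\hat E_\tau+\frac{\kappa\ell T}{\hat E_\tau}\Big)\ge\kappa\ell\big(\sqrt\tau+\sqrt T\big)^2>(1+\varepsilon)^2f(\tau)f(T).$$

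If the first factor exceeds $(1+\varepsilon)f(\tau)$, set $(F,T')=(\bar K_\tau,\tau)$. Otherwise the second factor exceeds $(1+\varepsilon)f(T)$, and we set $(F,T')=(K^+,T)$. This choice is $\mathcal F_\tau$-measurable. In both cases, by (12) or Lemma 11,
$$D(T')\ge E_\tau+T'|F-K_*|^2-o(f(T')).$$
Together with (15), this gives $D(T')\ge(1+\varepsilon-o(1))f(T')$ infinitely often, a contradiction. ∎

**Proof of Theorem 2(b).** Assume also that the run is scheduled. Put $\vartheta=(1+3\varepsilon)^2/4$ and require $\vartheta m\bar\chi<\kappa$. Since $t/f(t)$ is nondecreasing, for large $j$,
$$\frac{\kappa\,\ell(\tau_j)\,\tau_{j+1}}{f(\tau_j)f(\tau_{j+1})}\ge\frac\kappa{m\chi(\tau_j)}\ge\vartheta. \tag{16}$$

Take $(\tau,T)=(\tau_j,\tau_{j+1})$ in Lemma 11. Put $a_j=E_{\tau_j}/f(\tau_j)$ and $a_j^+=E^+/f(\tau_{j+1})$. When computed from the announcements, $K^+$, $\hat a_j$ and $\hat a_j^+$ are $\mathcal F_{\tau_j}$-measurable. Select $\tau_j$ if
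$$\hat a_j^++\vartheta/\hat a_j\ge1+\varepsilon,$$
and assign it the gain $F=K^+$.

If a late update is not selected, Lemma 11 gives
$$a_{j+1}\le a_j^++o(1)\le1+2\varepsilon-\vartheta/a_j\le a_j-\varepsilon,$$
where the last step uses $a_j+\vartheta/a_j\ge2\sqrt\vartheta=1+3\varepsilon$. By (12), $0<a_j\le2$ for large $j$. So among any $J=\lceil2/\varepsilon\rceil+1$ consecutive late updates, at least one is selected.

Thus (15) applies. Combining it with Lemma 11 and (16), for infinitely many selected updates,
$$\frac{D(\tau_{j+1})}{f(\tau_{j+1})}\ge a_j^++\frac\vartheta{a_j}-o(1)\ge1+\varepsilon-o(1),$$
a contradiction. ∎
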